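# Index Policies for Anomaly Localization under Strongly Rayleigh Priors: A Cube-Root Law in the Cost Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of $K$ components is searched for anomalies by running a fixed sequential test on one component at a time, without interruption. An abnormal component costs between $1$ and $C$ per unit time until its test ends. Cohen, Zhao and Swami found optimal index policies for independent anomalies and for a single anomaly. We ask how well their index does under other negatively dependent priors. For a class of priors that contains all strongly Rayleigh measures, the index evaluated at the current posterior is within a factor $18\kappa\sqrt C$ of the best adaptive testing order, for every $K$. Here $\kappa$ measures how much the mean test lengths depend on the states, and equals $1$ when they do not. Adding the constant $C^{1/3}-1$ to every cost in the index improves the factor to $45\kappa C^{1/3}$. Both exponents are sharp, already for $\kappa=1$: the original index can lose a factor $\Omega(\sqrt C)$, and every policy that sees the prior only through posterior marginals can lose a factor $\Omega(C^{1/3})$. The upper bounds rest on two substitutes for Wald's identity under negative dependence.

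***Index Terms***: Anomaly localization, sequential hypothesis testing, index policy, negative dependence, strongly Rayleigh measure.

## I. Introduction

Suppose that some of the $K$ components of a system are abnormal, and that an abnormal component $k$ costs $c_k$ per unit time until it has been tested. Tests are run one after another, and the test of component $k$ takes a random number $N_k$ of samples. Cohen, Zhao and Swami [1] determined the best testing order for two priors. Write $\pi_k$ for the probability that component $k$ is abnormal. If the states are independent, the order is by decreasing $\pi_kc_k/\mathbf E(N_k)$. If exactly one component is abnormal (the exclusive model), it is by decreasing $\pi_kc_k/\mathbf E(N_k|H_0)$, where $H_0$ is the normal state.

The two models have a common feature: evidence that one component is abnormal never makes another more suspicious. We ask whether negative dependence of this kind is enough to make an index policy work, and if so, which index should be used.

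### A. Main Results

We fix the test of each component and optimize the order. Costs lie in $[1,C]$. We work with *repulsive* priors (Definition 1), a class that contains both models of [1] and every strongly Rayleigh measure. Let $\hat\pi_k$ be the current posterior probability that component $k$ is abnormal. The table gives the worst-case ratio to the best adaptive order when the mean length $n_k$ of each test is the same in both states.

| Selection rule | Worst-case ratio over repulsive priors |
|---|---|
| Best order fixed in advance | $\Omega(K)$, even for $C=1$ |
| Largest $\hat\pi_kc_k/n_k$ | $\Theta(C^{1/2})$ |
| Largest $\hat\pi_k(c_k+C^{1/3}-1)/n_k$ | $\Theta(C^{1/3})$ |
| Any rule that sees the prior only through posterior marginals | $\Omega(C^{1/3})$ |

The upper bounds do not depend on $K$, on the prior, on the error probabilities of the tests, or on how much the lengths $n_k$ differ between components. If the mean lengths depend on the states, the upper bounds are multiplied by the factor $\kappa$ in (2). Some assumption on the prior is needed: for general priors the two index rules can lose $\Omega(K^{1/4})$ even with equal costs.

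The third row shows that, in the worst case, it is better to use the wrong costs. A cheap component that is probably abnormal is worth testing, because if it turns out to be normal, suspicion may move to an expensive one. A constant surcharge on all costs pays for this information. Too large a surcharge wastes time on cheap components that carry no information. The two effects balance at $C^{1/3}$.

### B. Applications

Suppose that several subnets have raised alarms and that each contains one compromised host, independently of the others. The prior is a product of exclusive models. It is repulsive, but neither model of [1] covers it. In spectrum scanning, conditioning independent channel states on the number of idle channels gives a repulsive prior. Determinantal priors, which can describe events that tend not to occur at nearby sensors, are repulsive as well.

### C. Related Work

The indices of [1] extend Smith's rule [2], and it is noted in [1] that open-loop policies may fail for other correlated models. A posterior index was shown in [3] to be asymptotically optimal for independent processes when switching is allowed. Search with a known or bounded number of anomalies is studied in [4], [5], where performance is measured by the overall stopping time as the error probabilities vanish. Learning-based algorithms for dependent processes appear in [6].

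Under arbitrary correlations, no policy making polynomially many queries to the prior approximates the time to find a prescribed number of targets within $o(K^{0.16})$ [7]. Under conditional negative association, Ghuge, Moondra and Singh [8] obtain a 2-approximation for the time to find the *first* target with exact probes. That problem needs no feedback. Our objective counts every anomaly, and feedback can be worth a factor of order $K$.

Our analysis builds on the histogram argument of Feige, Lovász and Tetali [9] and its adaptive version by Golovin and Krause [10]. The latter assumes adaptive submodularity, which fails here because clearing one component raises the posterior of others. The closest work is that of Fujii and Sakaue [11]. They measure this failure by an adaptive submodularity ratio, and bound the ratio by $1/2$ for bipartite influence models, which include the search for a single target. Lemma 3(a) bounds their ratio by $1/e$ for counting anomalies under any Rayleigh prior [12], [13]. Its companion, Lemma 3(b), uses relative entropy along a decision tree, a device also used in percolation [14]. We know of no earlier guarantee independent of $K$ for the objective of [1] over all strongly Rayleigh priors.

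### D. Organization

Section II sets up the problem, and Section III replaces the random test lengths by fixed ones. Section IV gives the index policies and their guarantees. Section V gives the lower bounds, and Section VI works through an example. All proofs are in the Appendix.

## II. System Model and Problem Formulation

Let $X_k=1$ if component $k$ is abnormal and $X_k=0$ otherwise. The vector $X$ has a prior $\mu$ on $\{0,1\}^K$ with marginals $\pi_k$. The costs are positive and are scaled so that $1\le c_k\le C$.

Each component comes with a fixed sequential test, for example the Sequential Probability Ratio Test (SPRT) [15] that meets its error constraints. The test produces a *record* $Y_k$ consisting of its $N_k$ samples. Given $X$, the records are independent, and the law of $Y_k$ depends only on $X_k$. We write $H_i$ for the hypothesis $X_k=i$ and assume $0<\mathbf E(N_k|H_i)<\infty$.

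Every component is tested once, and tests are not interrupted. A *selection rule* $\phi$ chooses the next component from the past records and private randomness. If $\tau_k$ is the time at which the test of $k$ ends, the cost is
$$
J(\phi)=\mathbf E\sum_{k}c_kX_k\tau_k,\qquad J^*=\inf_\phi J(\phi). \tag{1}
$$
The infimum is over all selection rules, with full knowledge of $\mu$. This is the ordering problem of [1, Section III] with a general prior.

For $z\in(0,\infty)^K$, define the tilted measure $\mu^z(x)\propto\mu(x)\prod_kz_k^{x_k}$. It is the posterior after evidence with likelihood ratio $z_k$ has been seen on each component $k$.

**Definition 1.** The prior $\mu$ is *repulsive* if, under every $\mu^z$,

- (R1) $\operatorname{Cov}(X_j,X_k)\le0$ for all $j\ne k$;
- (R2) $\operatorname{Cov}\big(X_k,\sum_jX_j\big)\ge0$ for all $k$.

Thus evidence that a component is abnormal never raises suspicion on another, and never lowers the expected number of anomalies. Condition (R1) is the Rayleigh property [12]. Condition (R2) is automatic when the number of anomalies is fixed. Both models of [1] satisfy the two conditions.

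**Lemma 1.** *Repulsive measures are closed under tilting, conditioning on the value of a coordinate, passing to a subset of the coordinates, and independent products. In particular, under a repulsive prior, the posterior law of the untested states is always repulsive. The same statements hold for (R1) alone.*

*Proof:* See Appendix A.

A measure is *strongly Rayleigh* if $\sum_x\mu(x)\prod_kz_k^{x_k}$ has no zero with every $\operatorname{Im}z_k>0$. Examples are products of exclusive models, determinantal measures, and independent states conditioned on their sum [13]. A strongly Rayleigh measure satisfies (R1), and it is a marginal of a strongly Rayleigh measure with a fixed number of ones [13, Theorem 4.2]. By Lemma 1 it is repulsive.

## III. Decoupling the Test Lengths from the States

Fix a *nominal length* $n_k>0$ for each test, such as $\mathbf E(N_k)$ or $\mathbf E(N_k|H_0)$. Put
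$$
\kappa_-=\min_{k,i}\frac{\mathbf E(N_k|H_i)}{n_k},\qquad 
\kappa_+=\max_{k,i}\frac{\mathbf E(N_k|H_i)}{n_k},\qquad 
\kappa=\frac{\kappa_+}{\kappa_-}. \tag{2}
$$
If each test has the same mean length in both states, either choice gives $\kappa=1$. This holds for Gaussian mean shifts tested with symmetric thresholds. In general, the choice $n_k=\min_i\mathbf E(N_k|H_i)$ makes $\kappa$ the largest ratio between the two mean lengths of a single test.

Let $s_k$ be the sum of the nominal lengths of the tests run before that of $k$. On the *nominal clock*, the test of $k$ occupies $[s_k,s_k+n_k)$, and the cost is
$$
\bar J(\phi)=\mathbf E\sum_kc_kX_k(s_k+n_k).
$$

**Lemma 2.** *For every prior and every selection rule, $\kappa_-\bar J(\phi)\le J(\phi)\le\kappa_+\bar J(\phi)$.*

*Proof:* See Appendix A.

## IV. The Repulsive Case

### A. Two Substitutes for Wald's Identity

A *probing procedure* reads coordinates of $X$ exactly, one at a time, and eventually stops. Its choices may depend on the values read so far and on randomness independent of $X$. Let $Q$ be the set of coordinates it reads.

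For independent states, Wald's identity gives $\mathbf E\sum_{k\in Q}w_kX_k=\mathbf E\sum_{k\in Q}w_k\pi_k$. With dependent states, a procedure can do better by moving to components whose posterior has risen. The next lemma limits this gain.

**Lemma 3.** *The following hold for every probing procedure.*

*(a) If $\mu$ satisfies (R1), then*
$$
\mathbf E\sum_{k\in Q}X_k\le e\,\mathbf E\sum_{k\in Q}\pi_k. \tag{3}
$$

*(b) If $\mu$ is repulsive, $0\le w_k\le W$ and $x>e-1$, then*
$$
\mathbf E\sum_{k\in Q}w_kX_k\le x\,\mathbf E\sum_{k\in Q}w_k\pi_k+\frac{e(e-1)W}{x}\,\mathbf E\sum_{k\in Q}\pi_k. \tag{4}
$$

*Proof:* See Appendix B.

The constant in (3) cannot be less than $2$. To see this, probe a uniform exclusive model until the anomaly is found and let $K\to\infty$, as in [11, Example 1]. Part (b) expresses that only an $O(1/x)$ fraction of the discoveries can be made at a posterior well above $x$ times the prior.

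### B. Index Policies

For $\theta\ge0$, let $\phi_\theta$ be the rule that always tests an untested component with the largest index
$$
\frac{\hat\pi_k\,(c_k+\theta)}{n_k}, \tag{5}
$$
where $\hat\pi_k$ is the posterior probability of $X_k=1$ given the records so far. Ties are broken arbitrarily.

In the independent model with $n_k=\mathbf E(N_k)$, the rule $\phi_0$ is the $\pi cN$-rule of [1]. In the exclusive model with $n_k=\mathbf E(N_k|H_0)$, it is the $\pi cN_0$-rule, because the posteriors of the untested components remain proportional to their priors.

**Theorem 1.** *Let the prior be repulsive, let the costs lie in $[1,C]$, and let $\kappa$ be given by (2).*

*(a) $J(\phi_0)\le\kappa\min\{4eC,\,18\sqrt C\}\,J^*$. The bound $4e\kappa C$ requires only (R1).*

*(b) For $\theta=C^{1/3}-1$, $\;J(\phi_\theta)\le45\,\kappa\,C^{1/3}J^*$.*

*Proof:* See Appendix C.

Part (b) is a worst-case improvement. In the two models of [1], the rule $\phi_0$ with the nominal lengths above is optimal, and a surcharge cannot help.

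### C. Computing the Indices

Only posterior marginals are needed. For a product of exclusive models, they follow from Bayes' rule within each group. For the other examples, let $z_j$ be the likelihood ratio of the record of a tested component $j$, assumed finite, and let $z_j=1$ for an untested one.

If an anomaly set $S$ of fixed size $r$ has probability proportional to $\prod_{j\in S}\lambda_j$, then for untested $k$,
$$
\hat\pi_k=\frac{\lambda_k\,e_{r-1}\big((z_j\lambda_j)_{j\ne k}\big)}{e_r\big((z_j\lambda_j)_j\big)},
$$
where $e_r$ is the elementary symmetric polynomial. If $S$ has probability proportional to a principal minor $\det G_S$ of a positive semidefinite matrix, then $\hat\pi_k=[G^z(\mathrm{Id}+G^z)^{-1}]_{kk}$, where $G^z_{ij}=\sqrt{z_iz_j}\,G_{ij}$. In each case the indices are computable in polynomial time.

## V. Lower Bounds

A *marginal rule* is a procedure that is given the costs and the tests but not $\mu$. Before each choice it sees the past records and the current vector $(\hat\pi_k)_k$. It may randomize and may remember everything it has seen. The class contains every index computed from a component's posterior, cost and test.

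**Theorem 2.** *Let $C\ge1$. In each statement below, the instance has costs in $[1,C]$, $\kappa=1$, and a strongly Rayleigh prior.*

*(a) There is an instance with $J(\phi_0)\ge\frac1{16}\sqrt C\,J^*$.*

*(b) For every marginal rule $\phi$, there is an instance with $J(\phi)\ge\frac1{120}C^{1/3}J^*$.*

*Proof:* See Appendix D.

For $\kappa=1$, the rule of Theorem 1(b) therefore has the best worst-case ratio among marginal rules, up to an absolute constant. The next theorem shows that one can drop neither the posterior updates nor the assumption on the prior.

**Theorem 3.** *Each of the following holds for infinitely many $K$, with $C=\kappa=1$.*

*(a) There is an instance with a strongly Rayleigh prior on which every order fixed in advance costs at least $\frac1{12}KJ^*$.*

*(b) There is an instance with a nonrepulsive prior on which $J(\phi_\theta)\ge\frac18K^{1/4}J^*$ for all $\theta\ge0$.*

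*Proof:* See Appendix E.

## VI. A Numerical Example

Take ten independent subnets, each with two hosts of which exactly one is abnormal. The first host has cost $1$, mean test length $1$ and prior $0.9$. The second has cost $200$, mean test length $10$ and prior $0.1$. The tests make no errors, and $\kappa=1$.

Without a surcharge, the two indices are $0.9$ and $2$, so $\phi_0$ runs all the long tests first. With $V\sim\mathrm{Bin}(10,0.9)$,
$$
J(\phi_0)=20\sum_{i=1}^{10}10i+\mathbf E\Big[100V+\tfrac12V(V+1)\Big]=11945.45 .
$$
With $\theta=200^{1/3}-1$, the indices are about $5.26$ and $2.05$. The second rises to about $20.5$ when the first host is found normal. So $\phi_\theta$ runs the short tests and follows up each normal result at once. Its $i$th short test ends at expected time $2i-1$, which gives
$$
J(\phi_\theta)=\sum_{i=1}^{10}\big[0.9(2i-1)+20(2i+9)\big]=4090 .
$$

## VII. Conclusion

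For fixed, uninterrupted tests and repulsive priors, the posterior version of the index of [1] loses at most a factor $O(\kappa\sqrt C)$, whatever the number of components. A constant surcharge reduces this to $O(\kappa C^{1/3})$, and no marginal rule improves the exponent of $C$.

We do not claim that the numerical constants or the dependence on $\kappa$ are optimal. We also do not know whether (R2) can be removed from Theorem 1, or whether an efficient policy that uses the joint posterior can beat the exponent $1/3$.

## VIII. Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* A tilt of a tilt is a tilt. A tilt of $\mu(\cdot\,|X_k=i)$ is a limit of tilts of $\mu$ with $z_k\to0$ or $z_k\to\infty$, and (R1) and (R2) each pass to limits.

A tilt of the marginal on a set $U$ is the marginal of a tilt with $z_j=1$ outside $U$. Hence (R1) is inherited. So is (R2), since the covariances removed from the sum are nonpositive. Independent blocks remain independent under tilting, which settles products.

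Finally, the posterior is proportional to $\mu(x)$ times one likelihood factor for each tested component. Each factor is a tilt or a conditioning. ∎

*Lemma 2.* Write $j\preceq k$ if $j$ is tested no later than $k$. Then
$$
J(\phi)=\sum_{j,k}c_k\,\mathbf E\big[X_k\mathbf 1\{j\preceq k\}N_j\big].
$$
The event $j\preceq k$ is decided by the time $j$ is selected. It is therefore a function of the rule's randomness and the records other than $Y_j$, and given $X$ it is independent of $N_j$. So $N_j$ may be replaced by $\mathbf E(N_j|X_j)$, which lies in $[\kappa_-n_j,\kappa_+n_j]$. ∎

### B. Proof of Lemma 3

By conditioning on its randomness, we may assume that the procedure is a deterministic decision tree. For a node $v$, let $A_v$ and $B_v$ be the sets of coordinates read as $0$ and as $1$ on the way to $v$. Let $P(v)$ be the probability of reaching $v$. All sums run over nodes with $P(v)>0$. We write $X_B=\mathbf 1$ for the event that $X_j=1$ for all $j\in B$.

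By (R1) and Lemma 1, conditioning successively on ones cannot raise another marginal. Hence, whenever $\mathbf P(X_B=\mathbf 1)>0$,
$$
\mathbf P(X_k=1\,|\,X_B=\mathbf 1)\le\pi_k\quad(k\notin B),\qquad \mathbf P(X_B=\mathbf 1)\le\prod_{k\in B}\pi_k. \tag{6}
$$

***Step 1: Proving (a).*** Run the tree on independent bits, where bit $k$ equals $1$ with probability $1-\exp(-e\pi_k)$. Let $\nu$ be the resulting law of the leaf. For a leaf $\ell$, put $Q_\ell=A_\ell\cup B_\ell$. By $1-e^{-u}\ge ue^{-u}$ and (6),
$$
\nu(\ell)\ge\prod_{k\in B_\ell}(e\pi_k)\,\exp\Big(-e\sum_{k\in Q_\ell}\pi_k\Big)\ge P(\ell)\exp\Big(|B_\ell|-e\sum_{k\in Q_\ell}\pi_k\Big).
$$
Summing over leaves gives $\mathbf E\exp\sum_{k\in Q}(X_k-e\pi_k)\le1$. Jensen's inequality yields (3).

***Step 2: Comparing with a system in which anomalies hide.*** Put $\eta=(e-1)/x\in(0,1)$ and $F=\mathbf E\sum_{k\in Q}X_k$. Change each $1$ in $X$ to $0$ independently with probability $\eta$, and run the tree on the result. It reaches $v$ with probability
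$$
\tilde P(v)=(1-\eta)^{|B_v|}\,\mathbf E\big[\mathbf 1\{X_{B_v}=\mathbf 1\}\,\eta^{X(A_v)}\big]\ge(1-\eta)^{|B_v|}P(v),
$$
where $X(A)=\sum_{j\in A}X_j$. The relative entropy between the two leaf laws therefore satisfies
$$
D(P\|\tilde P)\le F\log\frac1{1-\eta}. \tag{7}
$$

***Step 3: Bounding the posterior in that system.*** Let $v$ be an internal node that reads coordinate $k=k_v$. For $u\in[0,1]$, with $0^0=1$, define
$$
g(u)=\frac{\mathbf E\big[X_k\mathbf 1\{X_{B_v}=\mathbf 1\}u^{X(A_v)}\big]}{\mathbf E\big[\mathbf 1\{X_{B_v}=\mathbf 1\}u^{X(A_v)}\big]},\qquad p_v=g(0),\quad q_v=g(\eta).
$$
The denominator is at least $P(v)>0$. The conditional probability of reading a $1$ at $v$ is $p_v$ under $P$ and $(1-\eta)q_v$ under $\tilde P$. By (6), $g(1)\le\pi_k$.

For $u>0$, condition $\mu$ on $X_{B_v}=\mathbf 1$ and tilt it by $u$ on $A_v$. This measure is repulsive, and under it $ug'(u)=\sum_{j\in A_v}\operatorname{Cov}(X_k,X_j)$. By (R1) and (R2),
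$$
0\ge ug'(u)\ge\sum_{j\ne k}\operatorname{Cov}(X_k,X_j)\ge-\operatorname{Var}(X_k)\ge-g(u).
$$
So $g(u)$ is nonincreasing and $ug(u)$ is nondecreasing. It follows that
$$
q_v\le p_v,\qquad q_v\le\pi_k/\eta. \tag{8}
$$
Note also that $q_v=0$ if and only if $p_v=0$.

***Step 4: Proving (b).*** Let $h(p,q)=p\log(p/q)-p+q\ge0$, with $h(0,0)=0$. The binary relative entropy equals $h(p,r)+h(1-p,1-r)$, so it is at least $h(p,r)$. By the chain rule along the tree,
$$
D(P\|\tilde P)\ge\sum_vP(v)\,h\big(p_v,(1-\eta)q_v\big)
=\sum_vP(v)\Big[h(p_v,q_v)+p_v\log\frac1{1-\eta}-\eta q_v\Big],
$$
where $v$ runs over internal nodes. Since $\sum_vP(v)p_v=F$, (7) and (8) give
$$
\sum_vP(v)\,h(p_v,q_v)\le\eta\sum_vP(v)q_v\le\eta F.
$$
Now $h(p,q)=h(p,eq)+p-(e-1)q$, and $(e-1)q_v\le x\pi_{k_v}$ by (8). Therefore $p_v\le x\pi_{k_v}+h(p_v,q_v)$. Multiplying by $w_{k_v}P(v)$ and summing,
$$
\mathbf E\sum_{k\in Q}w_kX_k\le x\,\mathbf E\sum_{k\in Q}w_k\pi_k+W\eta F.
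$$
Bounding $F$ by (3) gives (4). ∎

### C. Proof of Theorem 1

Fix $\theta\ge0$ with $b:=1+\theta\le C$, and let $\phi^*$ be any selection rule. Run $\phi_\theta$ and $\phi^*$ on the same states and records, with independent private randomness. Starred quantities refer to $\phi^*$. All times are on the nominal clock. The subscript $w$ stands for either the weights $w_k=1$ or the weights $w_k=c_k$.

***Step 1: Defining the remaining weight.*** Let $\xi$ be uniform on $(0,1)$ and independent of everything else. Define
$$
R_w(t)=\mathbf E\sum_kw_kX_k\mathbf 1\{s_k+\xi n_k>t\},\qquad M_w=\int_0^\infty R_w(t)\,dt.
$$
The function $R_w$ is continuous, nonincreasing and piecewise linear. Since $M_w=\mathbf E\sum_kw_kX_k(s_k+n_k/2)$,
$$
\bar J(\phi_\theta)=M_c+\tfrac12\sum_k\pi_kc_kn_k,\qquad \bar J(\phi^*)=M_c^*+\tfrac12\sum_k\pi_kc_kn_k. \tag{9}
$$

For $t<\sum_kn_k$, let $k(t)$ be the component that $\phi_\theta$ is testing at time $t$. Let $\mathcal F_t$ be the history at the moment $k(t)$ was selected. Let $U_t$ be the set of components untested at that moment, including $k(t)$, and let $\hat I_t$ be the index (5) of $k(t)$ at that moment.

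Put $I(t)=\mathbf E\hat I_t$, and put $I(t)=0$ for $t\ge\sum_kn_k$. This is a right-continuous step function with finitely many steps. Except at finitely many points, conditioning on $\mathcal F_t$ gives
$$
-R_c'(t)-\theta R_1'(t)=\mathbf E\frac{(c_{k(t)}+\theta)X_{k(t)}}{n_{k(t)}}=I(t). \tag{10}
$$

***Step 2: Bounding the progress of $\phi^*$.*** Put
$$
a_1=\frac eb,\qquad a_c=\min\Big\{\frac{eC}b,\;2\sqrt{\frac{e(e-1)C}{b}}\Big\}.
$$
We claim that, for $t<\sum_kn_k$ and $T\ge0$,
$$
R_w^*(T)\ge R_w(t)-a_wI(t)\,T. \tag{11}
$$

Represent the records as $Y_k=Y_k^{(X_k)}$, where the variables $Y_k^{(i)}$ have the two conditional laws and are independent of each other and of $X$. Condition on $\mathcal F_t$. The records outside $U_t$ are then known. The states in $U_t$ have a repulsive law by Lemma 1, and they are independent of the variables $Y_k^{(i)}$ with $k\in U_t$. Because $k(t)$ has the largest index, their marginals satisfy
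$$
\hat\pi_kc_k\le\hat I_tn_k,\qquad \hat\pi_k\le\hat I_tn_k/b\qquad(k\in U_t). \tag{12}
$$

Define a probing procedure on $U_t$ by simulating $\phi^*$ from its beginning:

- If $\phi^*$ selects $k\notin U_t$, supply the known record.
- If it selects $k\in U_t$ and $s_k^*+\xi n_k\le T$, read $X_k$ and supply $Y_k^{(X_k)}$.
- If it selects $k\in U_t$ and $s_k^*+\xi n_k>T$, stop.

The set read is $Q=\{k\in U_t:s_k^*+\xi n_k\le T\}$. Averaging over $\xi$ turns $n_k\mathbf 1\{s_k^*+\xi n_k\le T\}$ into the length of $[s_k^*,s_k^*+n_k)\cap[0,T]$. These intervals are disjoint, so $\mathbf E\big[\sum_{k\in Q}n_k\,\big|\,\mathcal F_t\big]\le T$.

Apply Lemma 3 conditionally on $\mathcal F_t$ and use (12). This gives
$$
\mathbf E\Big[\sum_{k\in Q}w_kX_k\,\Big|\,\mathcal F_t\Big]\le a_w\hat I_tT.
$$
The constant $a_1$ and the first term of $a_c$ come from (3) and require only (R1). The second term of $a_c$ comes from (4) with $W=C$ and $x=\sqrt{e(e-1)C/b}$, which exceeds $e-1$ because $b\le C$.

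Components outside $U_t$ contribute nothing to $R_w(t)$. Hence
$$
R_w^*(T)\ge\mathbf E\sum_{k\in U_t}w_kX_k-\mathbf E\sum_{k\in Q}w_kX_k\ge R_w(t)-a_wI(t)T,
$$
which is (11).

***Step 3: Deriving a norm bound.*** Let $t_0$ be the first time at which $I(t)=0$. Almost surely no abnormal component is unfinished at that time, so $R_w(t_0)=0$. If $t_0=0$, every rule has cost zero, so assume $t_0>0$.

On $[0,t_0)$, define the nondecreasing step function $L(t)=\max_{u\le t}1/I(u)$. Let $\Lambda$ be the finite measure on $[0,t_0)$ with $\Lambda([0,t])=L(t)$, and let $\|\cdot\|$ be the norm of $L^2(\Lambda)$. By Fubini's theorem, every Lipschitz function $f$ with $f(t_0)=0$ satisfies
$$
\int_0^{t_0}L(t)\,(-f'(t))\,dt=\int f\,d\Lambda. \tag{13}
$$

Apply (11) at a time $u\le t$ that attains $L(t)$. Since $R_w(u)\ge R_w(t)$,
$$
R_w^*(T)\ge R_w(t)-a_wT/L(t).
$$
So the set $\{T\ge0:R_w^*(T)\ge R_w(t)/2\}$ has length at least $R_w(t)L(t)/(2a_w)$. Integrate $R_w^*$ by level sets and substitute $y=R_w(t)/2$:
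$$
M_w^*=\int_0^\infty\big|\{T\ge0:R_w^*(T)\ge y\}\big|\,dy\ge\int_0^{t_0}\frac{R_wL}{2a_w}\cdot\frac{-R_w'}2\,dt.
$$
By (13) with $f=R_w^2$, this says that
$$
\|R_w\|^2\le8a_wM_w^*. \tag{14}
$$

***Step 4: Combining the two weights.*** On $[0,t_0)$ we have $LI\ge1$ and $-R_cR_1'\le-(R_cR_1)'$. By (10), (13) and the Cauchy–Schwarz inequality,
$$
M_c\le\int_0^{t_0}LR_c\,(-R_c'-\theta R_1')\,dt\le\tfrac12\|R_c\|^2+\theta\int R_cR_1\,d\Lambda\le\tfrac12\|R_c\|^2+\theta\|R_c\|\,\|R_1\|.
$$
Since $c_k\ge1$, we have $M_1^*\le M_c^*$. Then (14) gives
$$
M_c\le\rho M_c^*,\qquad \rho=4a_c+8\theta\sqrt{a_1a_c}.
$$
As $\rho\ge1$, (9) and Lemma 2 give $J(\phi_\theta)\le\kappa\rho J(\phi^*)$. The rule $\phi^*$ was arbitrary, so $J(\phi_\theta)\le\kappa\rho J^*$.

It remains to evaluate $\rho$, using $2\sqrt{e(e-1)}<4.33$. For $\theta=0$, we get $\rho\le\min\{4eC,18\sqrt C\}$. For $b=C^{1/3}$, we have $a_1=eC^{-1/3}$ and $a_c\le4.33\,C^{1/3}$, so
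$$
\rho\le\big(17.32+8\sqrt{4.33\,e}\big)C^{1/3}<45\,C^{1/3}. \qquad ∎
$$

### D. Proof of Theorem 2

For $C<8$ the claimed factors are less than $1$, so assume $C\ge8$.

***Step 1: Setting up the instances.*** A *test of length $n$* has the following observation model. Each sample reveals the state with probability $1/n$ and is blank otherwise. The SPRT stops at the first nonblank sample, makes no error, and has mean length $n$ in both states. We take $n$ as its nominal length. Then $\kappa=1$ and $J=\bar J$, so we may use the nominal clock.

Let $m\ge2$. A *short* component has cost $1$, length $1$ and prior $1-1/m$. A *long* component has cost $c$, length $n$ and prior $1/m$. There are $m$ long components. Each has its own short *partner*, and exactly one member of each pair is abnormal. The pairs and any unpaired short components are independent. The generating polynomial is a product of nonzero affine forms with nonnegative coefficients, so the prior is strongly Rayleigh.

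The *screening rule* tests the $m$ partners, then the abnormal long components, then the unpaired short components, and then the rest. The number $Z$ of abnormal long components is $\mathrm{Bin}(m,1/m)$, so $\mathbf EZ=1$ and $\mathbf EZ^2\le2$. Under this rule the long components cost
$$
c\,\mathbf E\big[mZ+\tfrac12nZ(Z+1)\big]\le c\big(m+\tfrac32n\big). \tag{15}
$$

***Step 2: Proving (a).*** Take $m=\lfloor\sqrt{C/2}\rfloor$, $c=2m^2$ and $n=m$, with no unpaired components. The short components cost at most $m^2$ under screening. By (15), $J^*\le5m^3+m^2\le5.5m^3$.

As long as no short component has been tested, every untested long component has index $2$ under $\phi_0$, and every short one has index at most $1$. So $\phi_0$ tests all the long components first. The $i$th ends at time $im$ and is abnormal with probability $1/m$. Hence
$$
J(\phi_0)\ge2m\sum_{i=1}^mim\ge m^4.
$$
The ratio is at least $m/5.5\ge\sqrt C/16$, since $m\ge\frac12\sqrt{C/2}$.

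***Step 3: Proving (b).*** Take $m=\lfloor C^{1/3}\rfloor$, $c=m^3$ and $n=m$, with $2m^2$ short components in all. Assign the partners by a uniformly random injection $\sigma$ from the long components to the short ones. Screening finishes the short components by time $2m^2+mZ$. So for every $\sigma$,
$$
J^*\le2.5m^4+2m^2(2m^2+m)\le7.5m^4. \tag{16}
$$

Now run a marginal rule. A pair is *opened* when a test of either member first starts. Let $t_j$ be the time at which the pair of long component $j$ is opened. Given $\sigma$, nothing the rule sees before that time depends on $X_j$. Averaging also over $\sigma$,
$$
\mathbf E_\sigma J(\phi)\ge m^3\sum_j\mathbf E[X_jt_j]=m^2\sum_j\mathbf Et_j. \tag{17}
$$

Call a short component *fresh* if it is untested and does not belong to an opened pair. All fresh components display the same marginal $1-1/m$. Condition on the rule's randomness, on everything it has seen, and on the partners in the opened pairs. Every assignment of the unopened long components to distinct fresh components gives this history the same likelihood. The assignment is therefore uniform.

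Fix $T\le m(m-1)$, and consider a test that starts before $T$. At that moment at least $2m^2-T-m\ge m^2$ short components are fresh. A short test thus opens a pair with conditional probability at most $1/m$. A long test opens at most one pair. In both cases the probability is at most the length of the test divided by $m$.

The tests that start before $T$ have total length at most $T+m$. Hence $\mathbf E\,\#\{j:t_j<T\}\le T/m+1$, and
$$
\sum_j\mathbf Et_j\ge\int_0^{m(m-1)}\Big(m-1-\frac Tm\Big)dT=\frac{m(m-1)^2}2\ge\frac{m^3}8.
$$
By (17), some $\sigma$ has $J(\phi)\ge m^5/8$. By (16), the ratio on that instance is at least $m/60\ge C^{1/3}/120$. ∎

### E. Proof of Theorem 3

*(a)* Use the instance of Appendix D with $c=1$, $n=m^2$ and no unpaired components, so that $K=2m$. By (15), $J^*\le m+\frac32m^2+m^2\le3m^2$.

In a fixed order, the $i$th long component ends no earlier than $im^2$ and is abnormal with probability $1/m$. The cost is therefore at least $m^3/2$, and the ratio is at least $m/6=K/12$.

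*(b)* Let $m\ge2$, and let all costs and lengths be $1$. Take $m^2$ clusters of $m^2$ components each. A cluster is entirely abnormal with probability $1/m^2$ and entirely normal otherwise. Add $m^3$ single components, each abnormal with probability $2/m^2$. Clusters and single components are independent.

The rule $\phi_\theta$ tests all the single components first. The clusters contain $m^2$ anomalies on average, so $J(\phi_\theta)\ge m^5$.

Compare the rule that tests one member of each cluster, then the rest of the abnormal clusters, then the single components, and then everything else. The number $Z$ of abnormal clusters has $\mathbf EZ=1$ and $\mathbf EZ^2\le2$. Hence
$$
J^*\le\mathbf E\big[m^2Z(m^2+m^2Z)\big]+2m(2m^2+m^3)\le7m^4.
$$
Since $K=m^4+m^3\le\frac32m^4$, the ratio is at least $m/7\ge K^{1/4}/8$. ∎
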